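# ASYMPTOTICALLY OPTIMAL ONE-PASS W-MAPPINGS AND THE DENSITY OF SPLIT SCHEMES FOR FAMILIES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ nonexpansive mappings with a common fixed point in a Hilbert space, we construct one nonexpansive mapping that evaluates each of them once and controls all their residuals, through its Fejér decrease, with the constant $\frac2\pi\ln m+O(1)$. No scheme with fixed coefficients that uses each mapping once, explicitly or in an implicit step of its own, has a smaller leading term. The corresponding constant is exponential in $m$ for the classical $W$-mapping with weights bounded away from one. As an application, we obtain a strongly convergent explicit algorithm, with residual estimates, for split variational inclusions with hierarchical variational inequality constraints. We also prove that every affinely equivariant rule for building nonexpansive mappings is a pointwise limit of explicit split schemes. This holds on uniformly contractive families with a common fixed point and, under a continuity assumption, on nonexpansive ones.

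**Key Words and Phrases**: $W$-mapping, nonexpansive mapping, split variational inclusion, hierarchical variational inequality, implicit step, sharp constant.

**2020 Mathematics Subject Classification**: 47H09, 47J25, 47J20, 47B35.

## 1. Introduction

Let $H$ be a real Hilbert space. We call a finite or countable family $S=(S_i)$ of nonexpansive self-mappings of $H$ *admissible* if $\mathrm{Fix}(S):=\bigcap_i\mathrm{Fix}(S_i)$ is nonempty.

Let $A$ be a bounded linear operator from $H$ into a Hilbert space $H_2$, and let $B_1,B_2$ be maximal monotone operators on $H$ and $H_2$. The split variational inclusion problem [7, 11] asks for a point of
$$\Gamma=\{x\in H:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$
Write $J_\lambda^B=(I+\lambda B)^{-1}$. Byrne, Censor, Gibali and Reich [7] approached this problem by iterating
$$J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big).\tag{1.1}$$
We call a mapping of the form $I+\gamma A^*(T-I)A$ a *split step*.

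To handle many fixed point constraints at once, Shimoji and Takahashi [16] used the $W$-mapping $W=U_1$, where
$$U_{m+1}=I,\qquad U_k=\zeta_kS_kU_{k+1}+(1-\zeta_k)I,\qquad 0<\zeta_k\le l<1.\tag{1.2}$$
Ceng, Coroian, Qin and Yao [8] combined (1.1), (1.2) and the implicit step $u=\gamma x+(1-\gamma)Wu$. They proved strong convergence to the solution of a strongly monotone variational inequality over $\Gamma\cap\mathrm{Fix}(S)$. Their algorithm thus contains three different devices for making new nonexpansive mappings from given ones. This raises two questions: which such device is best, and which ones exist at all?

Convergence proofs for these algorithms drive the Fejér decrease $\|x-p\|^2-\|Wx-p\|^2$ to zero. What this says about the individual constraints is measured by the best constant $K$ in
$$\max_{1\le i\le m}\|x-S_ix\|^2\le K^2\big(\|x-p\|^2-\|Wx-p\|^2\big),\qquad x\in H,\ p\in\mathrm{Fix}(S).\tag{1.3}$$
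In the worst case, $K\ge l^{-m/2}$ for (1.2). Convex combinations [5] have $K\ge\sqrt m$, and products of relaxations [3] have $K\ge(m-1)^{1/4}$; see Remark 3.1. General mixtures of products and averages are treated in [13], and weight-dependent rates for $W$-mappings in [19].

In this paper, we show that the best constant among all schemes with fixed coefficients that use each $S_i$ once is
$$\frac2\pi\ln m+O(\ln\ln m),$$
and we give an explicit nonexpansive mapping with this leading term (Theorem 3.1). We apply it to the problem of [8] in Theorem 3.2. We know of no earlier logarithmic bound in (1.3). A logarithm does occur in estimates for the linear Kaczmarz method in terms of spectral condition numbers [12]. There it comes from triangular truncation of matrices, whose norm is asymptotic to $\frac1\pi\ln m$ [2], and the Toeplitz test matrices in our lower bound are in the same spirit.

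Theorem 3.3 answers the second question for rules that commute with affine maps. On uniformly contractive admissible families, these rules are exactly the pointwise limits of schemes made of split steps in product spaces. The approximation extends to all admissible families for rules with a mild continuity property.

The closest results known to us are the algebraic characterization of contractive Runge–Kutta methods [6, 9], where the form of the method is prescribed, and the realization theorem for bounded functions of noncommuting linear operators [1]. Affine equivariance was used as an axiom for integrators in [10]. The use of small auxiliary components in our proof is adapted from quantum query algorithms [4].

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line.

A *one-pass scheme* $\Psi$ of length $m$ consists of real numbers $a_{kj}$ $(1\le j\le k\le m)$ and $b_k$, with $a_{kk}\ge0$. It acts on a family $S=(S_1,\dots,S_m)$ by
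$$u_k=x+\sum_{j\le k}a_{kj}(S_ju_j-u_j),\qquad \Psi(S)x=x+\sum_{k=1}^mb_k(S_ku_k-u_k).\tag{2.1}$$
If $a_{kk}=0$, the $k$th step is explicit. Otherwise it reads $u_k=\gamma w+(1-\gamma)S_ku_k$, with $w$ already computed and $\gamma=1/(1+a_{kk})$, and it has a unique solution. The other coefficients may have either sign. Up to relabelling, (2.1) includes (1.2), convex combinations and products of relaxations.

Let $K(\Psi)\in[0,\infty]$ be the least $K$ for which (1.3) holds with $W=\Psi(S)$ for all admissible families on all Hilbert spaces. Let $K_m$ be the infimum of $K(\Psi)$ over all one-pass schemes of length $m$.

Put
$$\omega_n=\frac2{4n^2-1},\qquad c_k=\sum_{n\ge k}\omega_n=\frac1{2k-1},\qquad h_m=\sum_{k=1}^mc_k\le1+\tfrac12\ln m.$$
We define the *harmonic $W$-mapping* $V$ of $S_1,\dots,S_m$ by
$$\begin{cases}u_k=c_kx+\sum_{j=1}^{k-1}\omega_{k-j}\,y_j,\\[2pt] y_k=\frac12(u_k+S_ku_k),\qquad k=1,\dots,m,\\[2pt] Vx=h_m^{-1}\sum_{k=1}^mc_{m-k+1}\,y_k.\end{cases}\tag{2.2}$$
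This is an explicit one-pass scheme, and all the combinations in it are convex.

We shall use four known results.

**Lemma 2.1.** (see [7, 8]) *If $\Gamma\ne\emptyset$, $\lambda,\gamma>0$ and $\gamma\|A\|^2<1$, then the mapping (1.1) is nonexpansive and its fixed point set is $\Gamma$.*

**Lemma 2.2.** (see [8, Lemma 2.9]) *If $T:H\to H$ is nonexpansive and has a fixed point, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3.** (see [15]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nt_n$, where $\lambda_n\in(0,1)$ and $\sum\lambda_n=\infty$. Suppose that $\limsup_kt_{n_k}\le0$ along every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

**Lemma 2.4.** (Kirszbraun–Valentine, see [17]) *A Lipschitz mapping from a subset of a Hilbert space into that space extends to the whole space with the same Lipschitz constant.*

We also need a discrete Sobolev inequality with a precise leading constant.

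**Lemma 2.5.** *Let $(v_j)_{j\in\mathbb Z}\subset H$ vanish for $j\le0$ and be constant for $j>m$. Put*
$$E=\sum_{n=1}^m\omega_n\sum_{j\in\mathbb Z}\|v_j-v_{j-n}\|^2.$$
*Then $\|v_k\|^2\le\big(\frac2{\pi^2}\ln m+C\big)E$ for $1\le k\le m$.*

*Proof.* In the complexification of $H$, let
$$g(\theta)=(1-e^{i\theta})^{-1}\sum_j(v_j-v_{j-1})e^{ij\theta}.$$
The finitely supported sequence $(v_j-v_{j-n})_j$ has Fourier transform $(1-e^{in\theta})g(\theta)$. Hence
$$E=\frac1{2\pi}\int_{-\pi}^\pi\sigma\|g\|^2\,d\theta,\qquad \sigma(\theta)=\sum_{n=1}^m\omega_n|1-e^{in\theta}|^2,$$
and $v_k-v_j=\frac1{2\pi}\int_{-\pi}^\pi(e^{-ik\theta}-e^{-ij\theta})g\,d\theta$ for $j<k$. Average the last identity over $-m<j\le0$ and apply the Cauchy–Schwarz inequality. This gives
$$\|v_k\|^2\le\frac E\pi\int_0^\pi\frac{|\chi|^2}{\sigma}\,d\theta,\qquad \chi(\theta)=e^{-ik\theta}-\frac1m\sum_{j=0}^{m-1}e^{ij\theta}.\tag{2.3}$$
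On $(0,\pi]$ we have $|\chi|\le\min\{2m\theta,\ 1+\pi/(m\theta)\}$.

Let $\theta\le3/m$. Then $|1-e^{in\theta}|\ge2n\theta/\pi$ for $n\le m$. Since $n^2\omega_n\ge\frac12$, we get $\sigma\ge2m\theta^2/\pi^2$. So this range contributes at most $6\pi^2$ to the integral in (2.3).

Now let $3/m\le\theta\le\pi$. The Fourier series of $|\sin(\theta/2)|$ gives
$$\sum_{n\ge1}\omega_n|1-e^{in\theta}|^2=\pi\sin(\theta/2)\ge\theta.$$
The terms with $n>m$ add up to at most $4c_{m+1}\le2/m$. Therefore
$$\frac{|\chi|^2}\sigma\le\frac{(1+\pi/(m\theta))^2}{\pi\sin(\theta/2)\,(1-2/(m\theta))}\le\frac1{\pi\sin(\theta/2)}+\frac C{m\theta^2}.$$
The integral of the right side over $[3/m,\pi]$ is at most $\frac2\pi\ln m+C$. Substituting in (2.3) completes the proof.

Finally, we introduce the notions used in Theorem 3.3. Fix a nonempty finite or countable index set. Let $\mathcal N$ be the class of admissible families with this index set, on arbitrary real Hilbert spaces. Let $\mathcal N_0\subset\mathcal N$ consist of those with $\sup_i\mathrm{Lip}(S_i)<1$.

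An *operation* on $\mathcal N$, or on $\mathcal N_0$, assigns to each family $S$ in the class a nonexpansive self-mapping $\Phi(S)$ of the same space, in such a way that
$$LS_i=S_i'L\ \text{ for all }i\quad\Longrightarrow\quad L\,\Phi(S)=\Phi(S')\,L\tag{2.4}$$
for every continuous affine map $L$ between the underlying spaces. No formula for $\Phi$ is assumed. An operation on $\mathcal N$ is *radially continuous* if
$$\Phi\big((tS_i+(1-t)p)_i\big)x\to\Phi(S)x\quad\text{as }t\uparrow1$$
for all $S\in\mathcal N$, all $x$ and all $p\in\mathrm{Fix}(S)$.

Rules built from finitely many compositions and convex combinations are radially continuous operations. So are the infinite $W$-mapping and the implicit step of [8], because they are limits of such rules, uniformly in $S$ for bounded $\|x-p\|$.

A *split scheme* $\Psi$ consists of integers $d,N\ge0$ and, for $1\le k\le N$, an index $i_k$, a vector $\nu_k\in\mathbb R^d$ and a number $0<\gamma_k\le(1+|\nu_k|^2)^{-1}$. For $z=(z_0,\dots,z_d)\in H^{1+d}$ put
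$$A_kz=z_0+\sum_{j=1}^d\nu_{kj}z_j,\qquad R_k=I+\gamma_kA_k^*(S_{i_k}-I)A_k.\tag{2.5}$$
Then $\Psi(S)x$ is the first component of $R_N\cdots R_1(x,0,\dots,0)$.

A rule $\Phi$ is a *limit of split schemes* on a class if it has the following property. For finitely many pairs $(S^a,x^a)$ with $S^a$ in the class, and for every $\varepsilon>0$, one split scheme $\Psi$ satisfies $\|\Psi(S^a)x^a-\Phi(S^a)x^a\|<\varepsilon$ for all $a$.

## 3. Main results

We first determine the optimal constant in (1.3).

**Theorem 3.1.** *(i) For every admissible family $S=(S_1,\dots,S_m)$, the harmonic $W$-mapping $V$ is nonexpansive, $\mathrm{Fix}(V)=\mathrm{Fix}(S)$, and $V$ satisfies (1.3) with*
$$K=\frac2\pi\ln m+C.$$

*(ii) Let $m\ge3$. Suppose that a one-pass scheme of length $m$ satisfies (1.3) with a constant $K$ whenever $S_1,\dots,S_m$ are reflections in concurrent lines of $\mathbb R^2$. Then*
$$K\ge\frac2\pi\ln m-C\ln\ln m.$$

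*In particular, $K_m/\ln m\to2/\pi$.*

*Proof.* Steps 1 and 2 prove (i), and Steps 3 to 5 prove (ii).

**Step 1.** Fix $x\in H$ and $p\in\mathrm{Fix}(S)$. In the notation of (2.2), put $v_k=y_k-x$, $d=Vx-x$ and $D=\|x-p\|^2-\|Vx-p\|^2$. We claim that
$$\mathcal E:=\sum_{1\le j<k\le m}\omega_{k-j}\|v_k-v_j\|^2+\sum_{k=1}^mc_k\|v_k\|^2+\sum_{k=1}^mc_{m-k+1}\|v_k-d\|^2\le h_mD.\tag{3.1}$$

Since $\|S_ku_k-p\|\le\|u_k-p\|$, the parallelogram law gives
$$\|y_k-p\|^2\le\|u_k-p\|^2-\|u_k-y_k\|^2.$$
The function $u\mapsto\|u-p\|^2-\|u-y_k\|^2$ is affine, so the first line of (2.2) yields
$$\|y_k-p\|^2\le c_k\big(\|x-p\|^2-\|v_k\|^2\big)+\sum_{j<k}\omega_{k-j}\big(\|y_j-p\|^2-\|v_k-v_j\|^2\big).$$
Sum over $k$ and use $\sum_{n=1}^{m-j}\omega_n=1-c_{m-j+1}$. We obtain
$$\sum_kc_{m-k+1}\|y_k-p\|^2\le h_m\|x-p\|^2-\sum_kc_k\|v_k\|^2-\sum_{j<k}\omega_{k-j}\|v_k-v_j\|^2.$$
By the last line of (2.2), the left side equals $h_m\|Vx-p\|^2+\sum_kc_{m-k+1}\|v_k-d\|^2$. This proves (3.1).

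**Step 2.** We deduce (i). Extend $v$ by $v_j=0$ for $j\le0$ and $v_j=d$ for $j>m$. Two indices lying on opposite sides of $[1,m]$ differ by more than $m$. Hence the quantity $E$ of Lemma 2.5 is at most $\mathcal E$.

Put $e_k=y_k-u_k$. By convexity,
$$\|e_k\|^2\le c_k\|v_k\|^2+\sum_{1\le j<k}\omega_{k-j}\|v_k-v_j\|^2\le\mathcal E.$$
Moreover,
$$\|x-S_kx\|\le\|x-S_ku_k\|+\|u_k-x\|=\|v_k+e_k\|+\|v_k-e_k\|.$$
Lemma 2.5 and (3.1) now give
$$\|x-S_kx\|^2\le4\big(\|v_k\|^2+\|e_k\|^2\big)\le4\Big(\frac2{\pi^2}\ln m+C\Big)\Big(1+\frac12\ln m\Big)D.$$
This is (1.3) with the stated constant, and it implies $\mathrm{Fix}(V)\subset\mathrm{Fix}(S)$. The reverse inclusion and the nonexpansiveness of $V$ hold because (2.2) uses only compositions and convex combinations.

For later use, note that $c_k\ge1/(2m)$ for $k\le m$, and $\|v_k\|^2+\|v_k-d\|^2\ge\|d\|^2/2$. Thus $\mathcal E\ge\|d\|^2/4$, and
$$\|x-Vx\|^2\le4h_mD.\tag{3.2}$$

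**Step 3.** Let the scheme (2.1) satisfy the hypothesis of (ii) with $K<\infty$. For $t\in\mathbb R^m$ define real numbers $v_k=\frac12t_k+\sum_{j\le k}a_{kj}t_j$. We claim that
$$4v_k^2\le K^2\Big(2\sum_jb_jt_jv_j-\Big(\sum_jb_jt_j\Big)^2\Big),\qquad1\le k\le m.\tag{3.3}$$

For $R>0$ let $p=(0,R)$ and $n_k=(1,v_k/R)$. Let
$$S_kz=z+2\,\frac{v_k-\langle z,n_k\rangle}{\|n_k\|^2}\,n_k$$
be the reflection in the line $\langle z,n_k\rangle=v_k$, which passes through $p$. Run the scheme from $x=0$. Then $S_ku_k-u_k=t_k^Rn_k$, where
$$\tfrac12\|n_k\|^2t_k^R+\sum_{j\le k}a_{kj}\langle n_j,n_k\rangle t_j^R=v_k.$$
This system is triangular, and $a_{kk}+\frac12>0$. Hence $t^R\to t$ as $R\to\infty$. Inequality (1.3) reads
$$\frac{4v_k^2}{\|n_k\|^2}\le K^2\Big(2\sum_jb_jt_j^Rv_j-\Big\|\sum_jb_jt_j^Rn_j\Big\|^2\Big),$$
and (3.3) follows in the limit.

Taking $t$ to be the $k$th unit vector in (3.3) shows that $b_k>0$. So we may use the variables $\rho_j=b_jt_j$ and write $v=M\rho$ with $M$ lower triangular. Put $G=M+M^{\mathsf T}$ and $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Then (3.3) says that $4(M\rho)_k^2\le K^2\rho^{\mathsf T}(G-\mathbf 1\mathbf 1^{\mathsf T})\rho$. Consequently,
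$$G\succeq\mathbf 1\mathbf 1^{\mathsf T},\qquad 2(M\rho)_k-\rho^{\mathsf T}G\rho\le\frac{K^2}4\quad\text{for all }\rho\in\mathbb R^m\text{ and all }k.\tag{3.4}$$

**Step 4.** We construct test vectors for (3.4) from a conformal map of the disc onto a parabolic region (compare [14]). For $|z|<1$ let
$$w(z)=\log\frac{1+\sqrt z}{1-\sqrt z}.$$
Changing the square root only changes the sign of $w$. Thus $w^2$ is holomorphic, has real Taylor coefficients and vanishes at $0$. Also $|\mathrm{Im}\,w|<\pi/2$. Fix $0<r<1$ and write
$$\varphi(\theta)=\frac14+\frac{w(re^{i\theta})^2}{2\pi^2}=\frac14+\sum_{n\ge1}f_ne^{in\theta},\qquad f_0=\frac12,\qquad f_{-n}=-f_n\quad(n\ge1).$$
The real sequence $(f_n)$ is absolutely summable, and
$$\sum_{n\in\mathbb Z}f_{|n|}e^{in\theta}=2\,\mathrm{Re}\,\varphi,\qquad\sum_{n\in\mathbb Z}f_ne^{in\theta}=\frac12+2i\,\mathrm{Im}\,\varphi.$$
With $w=w(re^{i\theta})$, a direct calculation gives
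$$\psi:=2\,\mathrm{Re}\,\varphi-\Big|\frac12+2i\,\mathrm{Im}\,\varphi\Big|^2=\Big(\frac14+\frac{(\mathrm{Re}\,w)^2}{\pi^2}\Big)\Big(1-\frac{4(\mathrm{Im}\,w)^2}{\pi^2}\Big)\ge0.\tag{3.5}$$

Define the $m\times m$ matrices $X=(f_{k-j})$, $\Sigma=(f_{|k-j|})$ and $Y=\Sigma-X^{\mathsf T}X$. For $\xi\in\mathbb R^m$, the vector $X\xi$ is a restriction of the convolution $f*\xi$. By Parseval's identity,
$$\xi^{\mathsf T}Y\xi\ge\frac1{2\pi}\int_{-\pi}^\pi\psi(\theta)\Big|\sum_j\xi_je^{ij\theta}\Big|^2d\theta\ge0.\tag{3.6}$$

In (3.4) take $\rho$ to be the $k$th row of $X$, and sum over $k$. Since $M$ is lower triangular, $2\sum_{k,j}M_{kj}f_{k-j}=\mathrm{tr}(G\Sigma)$. Therefore
$$\frac{mK^2}4\ge\mathrm{tr}(GY)\ge\mathbf 1^{\mathsf T}Y\mathbf 1,$$
where the second inequality uses $G\succeq\mathbf 1\mathbf 1^{\mathsf T}$ and $Y\succeq0$. By (3.6),
$$\frac{K^2}4\ge\frac1{2\pi}\int_{-\pi}^\pi\psi(\theta)\,\frac{\sin^2(m\theta/2)}{m\sin^2(\theta/2)}\,d\theta.\tag{3.7}$$

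**Step 5.** We estimate (3.7). It suffices to consider large $m$. Put $\Lambda=\ln m$ and $r=1-\Lambda^2/m$. For $z=re^{i\theta}$ with $|\theta|\le\Lambda/m$, we have $1-z=(1-r)(1+O(1/\Lambda))$. Hence, with the principal square root,
$$w=\log\frac{(1+\sqrt z)^2}{1-z}=\Lambda-2\ln\Lambda+\ln4+O(1/\Lambda).$$
The Fejér kernel in (3.7) has mean one and is at most $\pi^2/(m\theta^2)$. So its mass outside $|\theta|\le\Lambda/m$ is at most $\pi/\Lambda$. Since $\psi\ge0$ everywhere, (3.5) and (3.7) yield
$$\frac{K^2}4\ge\frac{(\Lambda-2\ln\Lambda)^2}{\pi^2}\big(1-O(1/\Lambda)\big).$$
This gives (ii) and completes the proof.

We turn to a countable admissible family $S=(S_i)_{i\ge1}$. For $n\ge1$, divide $\{1,\dots,n\}$ into the nonempty blocks $\{i\le n:2^{\ell-1}\le i<2^\ell\}$, $1\le\ell\le q$. Let $V_\ell$ be the harmonic $W$-mapping of the $\ell$th block, and set
$$T_n=\tfrac12(I+V_q\cdots V_1).\tag{3.8}$$
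The mapping $T_n$ is nonexpansive and evaluates each of $S_1,\dots,S_n$ once.

**Theorem 3.2.** *(i) Let $S$ be admissible, $x\in H$, $p\in\mathrm{Fix}(S)$ and $D=\|x-p\|^2-\|T_nx-p\|^2$. Then*
$$\|x-T_nx\|^2\le D,\qquad\|x-S_ix\|\le C\ln(i+1)\sqrt D\quad(1\le i\le n).\tag{3.9}$$

*(ii) Let $S_1$ be the mapping (1.1), with $\lambda,\gamma>0$ and $\gamma\|A\|^2<1$. Let $f,S_2,S_3,\dots$ be nonexpansive self-mappings of $H$, and assume that*
$$\Omega=\Gamma\cap\bigcap_{i\ge2}\mathrm{Fix}(S_i)\ne\emptyset.$$
*Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $0<\mu<2\eta/\kappa^2$, and let $0<\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. For $x_1\in H$ define*
$$x_{n+1}=T_nx_n-\alpha_n(\mu F-\delta f)(T_nx_n),\tag{3.10}$$
*where $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n$ converges strongly to the unique $z\in\Omega$ such that*
$$\langle(\mu F-\delta f)z,z-p\rangle\le0,\qquad\forall p\in\Omega.\tag{3.11}$$
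*If $\alpha_n=1/n$, then for every $N\ge1$ there is $n\in[N,2N)$ such that*
$$\|x_n-S_ix_n\|\le\frac{CR\ln(i+1)}{\sqrt N}\quad\text{for all }i\le n,\tag{3.12}$$
*where $R=\max\{\|x_1-z\|,\ \|(\mu F-\delta f)z\|/(\tau-\delta)\}$.*

*Proof.* **Step 1.** We prove (i). Put $z_0=x$, $z_\ell=V_\ell z_{\ell-1}$ and $d_\ell=\|z_{\ell-1}-p\|^2-\|z_\ell-p\|^2\ge0$. The parallelogram law gives
$$D=\tfrac12\sum_\ell d_\ell+\|x-T_nx\|^2,$$
which proves the first inequality in (3.9).

The $\ell$th block has at most $2^{\ell-1}$ members, so (3.2) gives $\|z_\ell-z_{\ell-1}\|^2\le4\ell d_\ell$. By the Cauchy–Schwarz inequality, $\|z_{\ell-1}-x\|\le2\ell\sqrt D$. If $i$ lies in the $\ell$th block, Theorem 3.1 yields
$$\|x-S_ix\|\le\|z_{\ell-1}-S_iz_{\ell-1}\|+2\|z_{\ell-1}-x\|\le C\ell\sqrt D.$$
Since $\ell\le1+\log_2i$, (3.9) follows.

**Step 2.** We prove (3.12), using the standard estimates for the hybrid steepest descent method [18]. By Lemma 2.1, $\Omega=\mathrm{Fix}(S)$. Put $\beta=\tau-\delta\in(0,1)$. The mapping $I-\mu F+\delta f$ is $(1-\beta)$-Lipschitzian. Its composition with the metric projection onto $\Omega$ has a unique fixed point $z$, which is the unique solution of (3.11).

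The mapping $Q_n=I-\alpha_n(\mu F-\delta f)$ is $(1-\beta\alpha_n)$-Lipschitzian. With $e=(\delta f-\mu F)z$ we have
$$x_{n+1}-z=Q_nT_nx_n-Q_nz+\alpha_ne.$$
By induction, $\|x_n-z\|\le R$. Put $s_n=\|x_n-z\|^2$ and $D_n=s_n-\|T_nx_n-z\|^2$. Then
$$s_{n+1}\le(1-\beta\alpha_n)(s_n-D_n)+2\alpha_n\langle e,x_{n+1}-z\rangle,\tag{3.13}$$
and hence
$$D_n\le s_n-s_{n+1}+2\alpha_nR^2.\tag{3.14}$$
For $\alpha_n=1/n$ this gives $\sum_{n=N}^{2N-1}D_n\le3R^2$. Applying (3.9) at an index with the smallest $D_n$ proves (3.12).

**Step 3.** We show that $x_n\to z$. Suppose that $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $D_{n_k}\to0$ by (3.14). By (3.9) and (3.10), $x_{n_k+1}-x_{n_k}\to0$ and $x_{n_k}-S_ix_{n_k}\to0$ for each $i$.

By Lemma 2.2, all weak cluster points of $(x_{n_k+1})$ lie in $\Omega$. So (3.11) gives $\limsup_k\langle e,x_{n_k+1}-z\rangle\le0$. Lemma 2.3 and (3.13) now show that $s_n\to0$. This completes the proof.

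Our last theorem describes all operations, however many evaluations or implicit steps they involve.

**Theorem 3.3.** *(i) A rule assigning a self-mapping $\Phi(S)$ to each $S\in\mathcal N_0$ is an operation if and only if it is a limit of split schemes on $\mathcal N_0$.*

*(ii) Every radially continuous operation on $\mathcal N$ is a limit of split schemes on $\mathcal N$.*

*Proof.* **Step 1.** We show that limits of split schemes are operations. In (2.5), let $u=A_kz-A_kz'$ and $r=(S_{i_k}-I)A_kz-(S_{i_k}-I)A_kz'$. Since $\gamma_k\|A_k\|^2\le1$,
$$\|R_kz-R_kz'\|^2\le\|z-z'\|^2+\gamma_k\big(\|u+r\|^2-\|u\|^2\big)\le\|z-z'\|^2.$$
So split schemes yield nonexpansive mappings. They satisfy (2.4), as one sees by applying $L$ to $z_0$ and the linear part of $L$ to the other components. Each instance of these two properties involves only two pairs $(S,x)$, so both pass to limits.

**Step 2.** Now let $\Phi$ be an operation as in (i) or (ii). Call $q$ a *Lyapunov function* of $S$ if $q(u)=\|Lu\|^2$ for a continuous affine map $L$ into a Hilbert space, and $q\circ S_i\le q$ for all $i$. We claim that every such $q$ satisfies
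$$q(\Phi(S)x)\le q(x),\qquad x\in H.\tag{3.15}$$

First suppose that $\sup_i\mathrm{Lip}(S_i)\le c<1$. By (2.4), we may translate so that the common fixed point is $0$. Since $S_i^nu\to0$, the point $0$ minimizes $q$. Thus $q(u)=q(0)+\|L_0u\|^2$, where $L_0$ is the linear part of $L$.

Fix $\varepsilon>0$ and put $L_1u=t(L_0u,\varepsilon u)$, with $t>0$ so small that $c^2(1+\|L_1\|^2)<1$. We have
$$\|L_1S_iu\|^2\le\|L_1u\|^2-t^2\varepsilon^2(1-c^2)\|u\|^2\le\bar c^{\,2}\|L_1u\|^2$$
for some $\bar c<1$ independent of $i$ and $u$.

Let $J_0u=(u,0)$ and $J_1u=(u,L_1u)$, and prescribe $S_i'J_au=J_aS_iu$ for $a=0,1$. On the range of each $J_a$, this prescription has Lipschitz constant at most $c(1+\|L_1\|^2)^{1/2}<1$. Between the two ranges,
$$\|J_0S_iu-J_1S_iu'\|^2=\|S_iu-S_iu'\|^2+\|L_1S_iu'\|^2\le\max\{c,\bar c\}^2\|J_0u-J_1u'\|^2.$$
So the $S_i'$ are well defined, and by Lemma 2.4 they extend to a family $S'\in\mathcal N_0$. By (2.4), $\Phi(S')J_ax=J_a\Phi(S)x$. Nonexpansiveness of $\Phi(S')$ at the pair $J_0x,J_1x$ gives $\|L_1\Phi(S)x\|\le\|L_1x\|$. Dividing by $t$ and letting $\varepsilon\to0$ proves (3.15) on $\mathcal N_0$.

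In case (ii), take $S\in\mathcal N$ and $p\in\mathrm{Fix}(S)$. The Lyapunov function $q_\varepsilon=q+\varepsilon\|\cdot-p\|^2$ has a unique minimizer $p'$, which must belong to $\mathrm{Fix}(S)$. By convexity, $q_\varepsilon$ is a Lyapunov function of $(tS_i+(1-t)p')_i\in\mathcal N_0$ for $0<t<1$. Apply the first case, let $t\uparrow1$, and then let $\varepsilon\to0$.

**Step 3.** Fix $S$ and $x$, put $y=\Phi(S)x$, and translate so that $0\in\mathrm{Fix}(S)$. We may assume $H\ne\{0\}$. Given finitely many weights $b_k>0$, points $u_k$ and indices $i_k$, write $u_k'=S_{i_k}u_k$ and
$$\bar y=x+\sum_kb_k(u_k'-u_k),\qquad Z=x\otimes x+\sum_kb_k(u_k'\otimes u_k'-u_k\otimes u_k).$$
We claim that one can choose these data, a finite-dimensional subspace $H_0$ containing $x,y,u_k,u_k'$, and an operator $E'\succ0$ on $H_0$, so that
$$Z+E'\succ\bar y\otimes\bar y\quad\text{on }H_0,\tag{3.16}$$
with $\|\bar y-y\|$ and $\mathrm{tr}\,E'$ arbitrarily small.

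Write $\hat u=(1,u)\in\mathbb R\oplus H$. In the space of self-adjoint trace class operators on $\mathbb R\oplus H$, consider the convex cone generated by the positive operators and by all $\hat u\otimes\hat u-\widehat{S_iu}\otimes\widehat{S_iu}$. A continuous functional that is nonnegative on this cone is given by a bounded operator $Q\succeq0$ for which $u\mapsto\|Q^{1/2}\hat u\|^2$ is a Lyapunov function. By (3.15) and the Hahn–Banach theorem, $\hat x\otimes\hat x-\hat y\otimes\hat y$ lies in the closure of the cone.

Approximate it within $\varepsilon$ in trace norm, and choose a nonzero $H_0$ containing the points involved. Bound the error by its absolute value and compress to $\mathbb R\oplus H_0$. A positive $2\times2$ block operator is dominated by twice its block diagonal. We thus obtain $e\ge0$ and $E\succeq0$ with $e+\mathrm{tr}\,E\le2\varepsilon$ and
$$\begin{pmatrix}1+e&\bar y^{\mathsf T}\\ \bar y&Z+E\end{pmatrix}\succeq\begin{pmatrix}1&y^{\mathsf T}\\ y&y\otimes y\end{pmatrix}\succeq0.$$
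Since $\|u_k'\|\le\|u_k\|$, we have $\mathrm{tr}\,Z\le\|x\|^2$. Positivity of the difference of the two matrices therefore gives
$$\|\bar y-y\|^2\le e\,\mathrm{tr}(Z+E-y\otimes y)\le2\varepsilon(\|x\|^2+2\varepsilon).$$
Positivity of the first matrix gives $Z+E\succeq(1-e)\,\bar y\otimes\bar y$. The claim follows with
$$E'=E+e\,\bar y\otimes\bar y+\frac{\varepsilon}{\dim H_0}\,I.$$

**Step 4.** We construct a split scheme with $\|\Psi(S)x-\bar y\|^2\le\mathrm{tr}\,E'$. Define the *moments* of $z\in H_0^{1+d}$ to be the pair $\big(z_0,\sum_{j\ge0}z_j\otimes z_j\big)$.

The set of pairs $(v,P)$ with $v\in H_0$, $P$ self-adjoint on $H_0$ and $P\succ v\otimes v$ is open and convex. By (3.16), it contains the segment from $(x,x\otimes x+E')$ to $(\bar y,Z+E')$. Hence it contains a compact neighbourhood $\mathcal O$ of that segment.

Suppose that the moments of $z$ lie in $\mathcal O$. Then $z_0$ is bounded and $\sum_{j\ge1}z_j\otimes z_j$ is uniformly positive definite on $H_0$. So each $u_k$ can be written as $z_0+\sum_{j\ge1}\nu_jz_j$, with $|\nu|$ bounded independently of $z$ and $d$.

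Take $n$ so large that $\gamma=b_k/n$ always satisfies $\gamma(1+|\nu|^2)\le1$. Append a zero component to $z$, and choose its coefficient so that equality holds. The resulting step (2.5) evaluates $S_{i_k}$ at $u_k$. With $r=u_k'-u_k$, it changes the moments by exactly
$$\gamma\big(r,\ u_k\otimes r+r\otimes u_k+r\otimes r\big)=\frac{b_k}n\big(u_k'-u_k,\ u_k'\otimes u_k'-u_k\otimes u_k\big).$$

Start from a state $z$ with $z_0=x$ and $\sum_{j\ge1}z_j\otimes z_j=E'$. Perform this step for each $k$ in turn, and repeat the cycle $n$ times. The moments stay within $O(1/n)$ of the segment, so they remain in $\mathcal O$ for large $n$. At the end, the first component equals $\bar y$.

We may regard the appended components as present, and equal to zero, from the start. The chosen coefficients then define a split scheme $\Psi$. The initial state lies at distance $(\mathrm{tr}\,E')^{1/2}$ from $(x,0,\dots,0)$. The required estimate follows from the nonexpansiveness proved in Step 1.

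**Step 5.** Steps 3 and 4 approximate $\Phi$ at one pair $(S,x)$. Given finitely many pairs, apply them to the Hilbert direct sum of these pairs, which belongs to the same class. By (2.4) for the coordinate projections, both $\Phi$ and $\Psi$ act componentwise on the sum. This completes the proof.

**Remark 3.1.** We compare these results with earlier constructions and record their scope.

(i) For an explicit one-pass scheme, (3.3) with $t$ the $k$th unit vector gives $K^2\ge1/b_k$. In (1.2) the coefficient belonging to $S_m$ is $\zeta_1\cdots\zeta_m$, so $K\ge l^{-m/2}$. A convex combination has some $b_k\le1/m$, so $K\ge\sqrt m$. A product of relaxations has $a_{kj}=b_j$ for $j<k$. Taking $t=(1,\dots,1,0)$ then gives $K^2\ge4\sum_{j<m}b_j\ge4(m-1)/K^2$.

(ii) Suppose that the family is linearly regular in the sense that $\mathrm{dist}(x,\mathrm{Fix}(S))\le\vartheta\max_i\|x-S_ix\|$ for all $x$. By Theorem 3.1, one application of $V$ multiplies the squared distance to $\mathrm{Fix}(S)$ by at most $1-\vartheta^{-2}(\frac2\pi\ln m+C)^{-2}$.

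(iii) Theorem 3.2 solves the problem of [8, Theorem 3.1] without an implicit step, and it adds the estimate (3.12). By Theorem 3.1(ii), the factor $\ln(i+1)$ in (3.9) cannot be replaced by $o(\ln i)$ for any sequence of one-pass schemes.

(iv) Theorem 3.3 would be false with compositions and convex combinations in place of split steps. Take $d=1$, $N=2$, $\nu_1=\sqrt3$, $\nu_2=-\sqrt3$ and $\gamma_1=\gamma_2=\frac14$, and let both steps use the same linear contraction $T$. This split scheme yields $(3I+6T-T^2)/8$. If $T$ is half the forward shift on $\ell^2$, then $T$ preserves the closed cone of nonnegative sequences, whereas this mapping does not.

(v) The lower bound in Theorem 3.1 does not cover repeated evaluations, implicit equations that couple several mappings, or coefficients that depend on the data. For example, the step $\frac12(x+S_ix)$ with $i$ an index of largest residual satisfies (1.3) with $K=2$, but it is in general discontinuous. We have also counted only evaluations of the $S_i$: a direct implementation of (2.2) stores $m$ vectors and performs $O(m^2)$ vector operations.

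## References

[1] J. Agler, J.E. McCarthy, *Global holomorphic functions in several noncommuting variables*, Canad. J. Math., **67**(2015), 241-285.

[2] J.R. Angelos, C.C. Cowen, S.K. Narayan, *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl., **170**(1992), 117-135.

[3] H.H. Bauschke, J.M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38**(1996), 367-426.

[4] A. Belovs, D. Yolcu, *One-way ticket to Las Vegas and the quantum adversary*, arXiv:2301.02003.

[5] R.E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc., **179**(1973), 251-262.

[6] K. Burrage, J.C. Butcher, *Stability criteria for implicit Runge-Kutta methods*, SIAM J. Numer. Anal., **16**(1979), 46-57.

[7] C. Byrne, Y. Censor, A. Gibali, S. Reich, *The split common null point problem*, J. Nonlinear Convex Anal., **13**(2012), 759-775.

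[8] L.C. Ceng, I. Coroian, X. Qin, J.C. Yao, *A general viscosity implicit iterative algorithm for split variational inclusions with hierarchical variational inequality constraints*, Fixed Point Theory, **20**(2019), 469-482.

[9] W.H. Hundsdorfer, M.N. Spijker, *A note on B-stability of Runge-Kutta methods*, Numer. Math., **36**(1981), 319-331.

[10] R.I. McLachlan, K. Modin, H. Munthe-Kaas, O. Verdier, *B-series methods are exactly the affine equivariant methods*, Numer. Math., **133**(2016), 599-622.

[11] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl., **150**(2011), 275-283.

[12] P. Oswald, W. Zhou, *Convergence analysis for Kaczmarz-type methods in a Hilbert space framework*, Linear Algebra Appl., **478**(2015), 131-161.

[13] S. Reich, R. Zalas, *A modular string averaging procedure for solving the common fixed point problem for quasi-nonexpansive mappings in Hilbert space*, Numer. Algorithms, **72**(2016), 297-323.

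[14] F. Rønning, *Uniformly convex functions and a corresponding class of starlike functions*, Proc. Amer. Math. Soc., **118**(1993), 189-196.

[15] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

[16] K. Shimoji, W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math., **5**(2001), 387-404.

[17] F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67**(1945), 83-93.

[18] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, In: D. Butnariu, Y. Censor, S. Reich (eds.), Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, 2001.

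[19] *Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems*, preprint, arXiv:2612.42517.
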